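# Center Planes in Three-Dimensional Space: Below the Exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *center plane problem* asks for a plane in $\mathbb{R}^3$ that minimizes the maximum distance to $m$ given points of equal weight. Its optimal value is half the width of the point set. The best running time known in the Euclidean case, $O(m^{3/2+\delta})$ for every $\delta>0$, dates from 1996.

We show that for every fixed semialgebraic norm there is an $\varepsilon>0$ such that a center plane can be computed exactly in expected time $O(m^{3/2-\varepsilon})$ on a real RAM. The same holds for the penetration depth of two convex polytopes in $\mathbb{R}^3$, and for the thinnest Euclidean annulus (or strip) containing $m$ points of the plane. The main step is a subcubic bound for a class of three-dimensional lower envelopes. The constant $\varepsilon$ comes from Ramsey's theorem and is very small.

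## 1. Introduction

Given a set $\mathcal{Q}$ of $m$ points in a normed space $\mathbb{R}^n$, a *center hyperplane* minimizes the largest distance to the points of $\mathcal{Q}$. In the anchored version, the hyperplane must also contain $k$ affinely independent prescribed points. Schöbel [S] used quasiconcavity to reduce this problem, for every norm, to a finite set of candidates, and obtained the running time $O(m^{n-k+2})$. This raises the question of how much of the enumeration can be avoided.

If $n-k\le2$, the candidates are the vertices of a polyhedron of dimension at most three, and $O(m\log m)$ time suffices. The first difficult case is that of a plane in $\mathbb{R}^3$ without anchors. Even with equal weights, there can then be $\Theta(m^2)$ candidates.

In *computational geometry* this case is known as the three-dimensional width problem, and in *metrology* as the flatness problem. For the Euclidean distance, Houle and Toussaint [HT] solved it in $O(m^2)$ time. The exponent was lowered to $8/5+\delta$ in [CEGS1], to $17/11+\delta$ in [AAS], and to $3/2+\delta$ by Agarwal and Sharir [AS], the last two algorithms being randomized. The exponent $3/2+\delta$ was also reached for the thinnest annulus, or roundness, of a planar point set [AS] and for the penetration depth of two polytopes [AGH$^+$]. There are faster approximation schemes (see, e.g., [AFM]), but we know of no smaller exponent for the exact solution of any of these problems.

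The exponent $3/2$ has a combinatorial source. The algorithms search lower envelopes of trivariate functions. If these envelopes can be decomposed into $O(m^\alpha)$ simple pieces, the running time is about $m^{2\alpha/(\alpha+1)}$. For general semialgebraic functions one has $\alpha=3+\delta$ [Sh], [AES], and the exponent $3$ cannot be lowered.

In this paper we show that the envelopes which actually occur are subcubic (Theorem 1). The geometric reason is that lines *anchored* at a point of one constraint satisfy the other constraints on a convex set. A Ramsey argument turns this into a bound on the number of triples of constraints that can be tight together, and random sampling extends the bound to the vertices of the envelope. We deduce that, for equal weights and every fixed semialgebraic norm, a center plane can be found in expected time $O(m^{3/2-\varepsilon})$ (Theorem 3). Penetration depth and Euclidean roundness follow in the same way.

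The algorithmic frame is that of [CEGS1], [CEGS2], and [AS]. The induction in Theorem 1 adapts the index argument of Halperin and Sharir [HS], [Sh]. Step 1 of Lemma 2 is a finite form of a model-theoretic fact on mutually indiscernible sequences [KOU]. The new ingredient is Lemma 2 as a whole, together with its use inside the cells of a random decomposition.

## 2. The Center Plane Problem

Let $\gamma$ be a fixed norm on $\mathbb{R}^3$ whose unit ball is semialgebraic. Examples are the Euclidean norm and the $\ell_p$-norms with rational $p$. Let $d(q,H)=\min_{x\in H}\gamma(q-x)$. We consider the problem

$$\text{(CP)}\qquad \text{minimize}\quad \max_{q\in\mathcal{Q}}d(q,H)\quad\text{over all planes }H\subseteq\mathbb{R}^3 .$$

The distance from $q$ to the plane $\langle s,x\rangle+b=0$ is $|\langle s,q\rangle+b|/\gamma^0(s)$, where $\gamma^0$ is the dual norm (see [S]). Put $f_1(s)=\max_{q\in\mathcal{Q}}\langle s,q\rangle$ and $f_2(s)=f_1(-s)$. For a given normal $s$ the best intercept is $b=(f_2(s)-f_1(s))/2$. Hence twice the optimal value of (CP) equals

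$$\min_{s\ne0}\ \frac{f_1(s)+f_2(s)}{\gamma^0(s)}. \tag{1}$$

A semialgebraic set or function has *bounded complexity* if it is described by a bounded number of polynomials of bounded degree. All constants below may depend on these bounds, and hence on $\gamma$. As in [AS], we use the real RAM in which algebraic operations of constant size, including root finding, take constant time.

We use the standard consequences of quantifier elimination and cell decomposition [BPR], and the following four results.

- **(F1)** Any $t$ sets of bounded complexity in $\mathbb{R}^n$, with $n$ fixed, give rise to $O(t^n)$ membership patterns [BPR].
- **(F2)** Suppose that objects and cells are described by boundedly many reals, and that a conflict relation between them has bounded complexity. Draw $r\ge2$ of $m$ objects at random. With probability at least $3/4$, every cell that conflicts with no drawn object conflicts with $O((m/r)\log r)$ objects [HW].
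- **(F3)** For fixed $t$, a 3-uniform hypergraph on $m$ vertices that contains no complete tripartite subhypergraph with parts of size $t$ has $O(m^{3-1/t^2})$ edges [E].
- **(F4)** For every $\delta>0$, the region strictly below the lower envelope of $r$ trivariate functions of bounded complexity can be decomposed into $O(r^{3+\delta})$ cells of bounded complexity [AES].

We use (F4) only to cover finitely many points that lie strictly below the envelope. Any general position it requires can therefore be obtained by a small downward perturbation on a compact domain.

We now describe the envelopes to which (CP) will be reduced. An *arc* $e$ consists of

- a segment joining the bottom side of $[0,1]^2$ to its top side and avoiding the corners, and
- a continuous concave function $F_e$ of bounded complexity on this segment.

We picture $e$ as the graph of $F_e$ in $\mathbb{R}^3$. A *system* is a finite set of arcs whose segments are pairwise disjoint. Its arcs are ordered from left to right.

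For $u=(u_0,u_1)\in(0,1)^2$, the *track* $u$ is the segment from $(0,u_0)$ to $(1,u_1)$. It crosses the segment of $e$ in a single point $(x_e(u),y_e(u))$, which depends smoothly on $u$. In the vertical plane over the track, the arc appears as the point

$$P_e(u)=\bigl(x_e(u),\,z_e(u)\bigr),\qquad z_e(u)=F_e\bigl(x_e(u),y_e(u)\bigr).$$

These points have the same left-to-right order as the arcs. Define

$$h_e(u,\sigma)=z_e(u)-\sigma x_e(u)\qquad\text{on}\quad \mathcal{W}=(0,1)^2\times\mathbb{R}.$$

The line $z=\sigma x+\psi$ over the track $u$ *passes below* $e$ if $\psi<h_e(u,\sigma)$, and it *touches* $e$ if equality holds. A triple of arcs is *exposed* if some such line touches these three arcs and passes below all other arcs of the system. An exposed triple remains exposed when other arcs are deleted.

## 3. Lines Touching Three Arcs

**Lemma 1.** *Let $a,b,c$ be arcs of a system, with $b$ between $a$ and $c$, and let $v$ be a point on the segment of $b$. Order the tracks through $v$ by slope. Then the tracks for which $P_b$ lies strictly below the chord $P_aP_c$ form an interval.*

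*Proof.* We may assume that $a$ is to the left of $c$. The slopes $\tau$ of the tracks through $v$ form an interval. Let $V=(v,F_b(v))$, and let $H_e\subseteq\mathbb{R}^3$ be the set of points lying vertically and strictly below the arc $e$. It is convex because $F_e$ is concave.

The point $P_b$ is strictly below the chord if and only if some line through $P_b$ passes strictly below both $P_a$ and $P_c$. This means that, for some $\sigma$, the vector $(1,\tau,\sigma)$ belongs to both convex cones

$$\{\kappa(p-V):\kappa>0,\ p\in H_c\}\qquad\text{and}\qquad\{\kappa(V-p):\kappa>0,\ p\in H_a\}.$$

The pairs $(\tau,\sigma)$ with this property form a convex set, whose projection to the $\tau$-axis is an interval. □

**Lemma 2.** *There is an $\eta>0$ such that every system of $m$ arcs has $O(m^{3-\eta})$ exposed triples.*

*Proof.* By (F3) it suffices to exclude, for some constant $t$, three disjoint families of $t$ arcs such that every triple with one arc from each family is exposed. Suppose that such families exist for arbitrarily large $t$.

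After passing to subfamilies of a third of the size, we may assume that each family lies entirely to the left or to the right of each other family. (Sweep from the left until one family has supplied enough arcs, and continue with the other two.) We again write $t$ for the size, and number each family $1,\dots,t$ from left to right. For all $i,j,k$ fix a track $u_{ijk}$ in which the three corresponding points lie on a line and all other points lie strictly above it. We call these tracks *witnesses*. The indices $i,j,k$ and their arcs are *current* for $u_{ijk}$.

*Tests.* A test has at most five distinct arcs as arguments and assigns a label to every track. We use two types.

A test of the first type has arguments $a,b,c$, with $b$ between $a$ and $c$. Its label says whether $P_b$ is strictly below the chord $P_aP_c$.

A test of the second type has arguments $a_1,a_2,a_3,b,c$, with $b$ between each $a_n$ and $c$. For $y\in(0,1)$, let $I_n(y)$ be the set of tracks $u$ with $y_b(u)=y$ for which $P_b$ is strictly below the chord $P_{a_n}P_c$. Put

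$$E_n=\Bigl\{y:\ \bigcap_{n'\ne n}I_{n'}(y)\not\subseteq I_n(y)\Bigr\},\qquad n=1,2,3.$$

We claim that

$$E_1\cap E_2\cap E_3=\emptyset. \tag{2}$$

Otherwise there are three tracks through one point such that the $n$th lies in the other two sets but not in $I_n(y)$. If the $n$th track is the middle one, then $I_n(y)$ is not an interval, contrary to Lemma 1.

The boundary points of $E_1,E_2,E_3$ cut $(0,1)$ into a bounded number of pieces, namely points and open intervals. Number these pieces in increasing order. The label of a track $u$ is the number of the piece containing $y_b(u)$.

For both types there are boundedly many labels, and the tracks with a given label form a set of bounded complexity.

*Homogeneity.* The *pattern* of a test and a witness records the type of the test and the family of each argument. It also records, within each family, the order relations ($<$, $=$, $>$) among the indices of the arguments and the current index. There are boundedly many patterns. By the product Ramsey theorem [GRS] we may pass to subfamilies, still arbitrarily large, in which *the label depends only on the pattern*. We renumber them $1,\dots,t$ and call the indices $6,\dots,t-5$ *inner*.

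We will use the following observation twice.

> $(*)$ Suppose that two patterns have different labels and differ only in the position of the current index of a family $X$. Then there are tests $T_\nu$, one for each inner index $\nu$, and labels $L_<,L_=,L_>$, not all equal, with the following property. Consider a witness whose current index $i$ in $X$ is inner, and which has the given pattern in the other two families. Under $T_\nu$ it receives the label $L_<$, $L_=$, or $L_>$, according as $i<\nu$, $i=\nu$, or $i>\nu$.

Indeed, as the current index moves past the arguments from $X$, the label changes between two adjacent positions. In one of these two positions the current arc is itself an argument. Give that argument the index $\nu$. Place the other arguments from $X$, in their proper order, at fixed indices among the first five and the last five.

*Step 1.* Call a family $Z$ *hidden* if the label is independent of the position of the current index of $Z$ whenever no argument from the other two families is current. We show that some family is hidden.

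Otherwise $(*)$ applies to each family $X$, with a pattern in which no argument from the other two families is current. Place those arguments among the first five and the last five indices as well. Every witness with three inner indices then has the required pattern in the other two families.

Two such witnesses with indices $i<i'$ in $X$ receive the labels $L_=,L_>$ under $T_i$, and $L_<,L_=$ under $T_{i'}$. So one of these tests distinguishes them. Hence at most $3t$ tests distinguish $(t-10)^3$ tracks from each other. But the tracks form a subset of $\mathbb{R}^2$, so (F1) allows only $O(t^2)$ combinations of labels. This is a contradiction for large $t$.

*Step 2.* Let $Z$ be hidden, and fix an arc $b\in Z$ with an inner index. Let $X$ be one of the other two families, and let $c$ be the neighbor of $b$ in $Z$ on the side away from $X$. We claim that, at every witness for which $c$ is current and for every $a\in X$,

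$$P_b\text{ is strictly below }P_aP_c\quad\Longleftrightarrow\quad a\text{ is not current}. \tag{3}$$

If $a$ is current, the chord lies on the line of the witness, and $P_b$ is strictly above it. Now let $a$ not be current. At a witness for which $b$ is current instead of $c$, the point $P_b$ lies on the line while $P_a$ and $P_c$ lie strictly above it. There $P_b$ is strictly below the chord. Since $Z$ is hidden, the same holds when $c$ is current. This proves (3).

Consider a test of the second type with arguments $a_1,a_2,a_3\in X$ and $b,c$. By (3), a witness $u$ for which $a_n$ and $c$ are current satisfies $y_b(u)\in E_n$. Each $E_n$ is a union of pieces, so by (2) the labels obtained for $n=1,2,3$ are not all equal. Thus $(*)$ gives tests $T_\nu$ of the second type, all with the same $b$ and $c$, and labels $L_<,L_=,L_>$ that are valid when $c$ is current.

In fact $L_<\ne L_>$. Suppose instead that $L_<=L_>\ne L_=$. Take three witnesses for which $c$ is current and which have different inner indices in $X$. One of their three ordinates $y_b$ lies weakly between the other two. Let $\nu$ be the index in $X$ of that witness. The test $T_\nu$ puts the other two ordinates into one piece and this ordinate into a different piece. This is impossible, since pieces are intervals.

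If the current index $i$ in $X$ is inner and $i\ne\nu$, then no argument of $T_\nu$ from $X$ is current. Since $Z$ is hidden, the labels $L_<$ and $L_>$ are therefore valid *whichever arc of $Z$ is current*.

*Step 3.* Apply Step 2 to both families other than $Z$, with the same arc $b$. This gives at most $2t$ tests whose labels depend only on the single number $y_b(u)$. Their pieces have $O(t)$ endpoints in total, so there are only $O(t)$ combinations of labels.

Now fix the current arc of $Z$, and consider the witnesses whose other two indices are inner and even. There are $\Omega(t^2)$ of them. Any two differ in some family, and they are distinguished by a test $T_\nu$ of that family with $\nu$ strictly between their indices. For large $t$ this is a contradiction. □

## 4. Lines Touching Four Arcs

A system is in *general position* if all $F_e$ are continuously differentiable and, wherever three, four, or five of the functions $h_e$ agree in $\mathcal{W}$, their gradients are affinely independent. Then three functions agree on a $C^1$ curve, four agree in a bounded number of points, and five never agree.

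**Lemma 3.** *For every system and every $\rho>0$ there is a system in general position on the same segments whose functions satisfy $F_e-\rho<\tilde F_e<F_e$. Their complexity is bounded independently of $\rho$ and of the number of arcs.*

*Proof.* Regard $F_e$ as a function of the ordinate $y\in[0,1]$, and let

$$G_e(y)=\max_{y'\in[0,1]}\bigl(F_e(y')-M(y-y')^2\bigr).$$

This Moreau envelope is concave, continuously differentiable, and of bounded complexity. For large $M$ it satisfies $F_e\le G_e<F_e+\rho/2$.

Put $\tilde F_e=G_e-c_e$ with $c_e\in(\rho/2,\rho)$. The constant $c_e$ only shifts $h_e$. By Sard's theorem for semialgebraic $C^1$ maps, applied to the differences of the functions $h_e$, almost every choice of the $c_e$ gives general position. □

Let a system be in general position. A *root* of a quadruple of arcs is a point $(w,\psi)\in\mathcal{W}\times\mathbb{R}$ with $h_e(w)=\psi$ for all four arcs. The *level* of a point $(w,\psi)$ is the number of arcs with $h_e(w)<\psi$. A root of level zero is a *vertex*. Thus vertices are the lines that touch four arcs and pass below all others.

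Consider a vertex, with gradients $g_1,\dots,g_4$. Define $v_l\in\mathbb{R}^3$ by

$$\langle g_e-g_l,v_l\rangle=1\qquad\text{for the three indices }e\ne l .$$

The vector $v_l$ is tangent to the curve on which the three functions other than $h_l$ agree. In the direction $v_l$, the function $h_l$ drops below their common value. In the opposite direction it rises above it, so *every triple contained in a vertex is exposed*. The vectors $v_l$ span $\mathbb{R}^3$ and sum to zero. Consequently,

$$\text{at least one } v_l \text{ has a positive } u_0\text{-coordinate.} \tag{4}$$

**Theorem 1.** *There is an $\alpha<3$, depending only on the complexity bound of the arcs, such that every system of $m$ arcs in general position has $O(m^\alpha)$ vertices.*

*Proof.* Let $N_p(m)$ be the largest number of quadruples with at least $p$ vertices, over all systems of at most $m$ arcs in general position. A quadruple has at most $p_0$ roots, for some constant $p_0$. Hence $N_{p_0+1}(m)=0$, and there are at most $p_0N_1(m)$ vertices. By downward induction on $p$, it suffices to prove the following: if $N_{p+1}(m)=O(m^{3-\beta})$ with $0<\beta\le1$, then $N_p(m)=O(m^{3-\beta'})$ for some $\beta'>0$.

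Take a system of $m$ arcs, with $m$ large. For every quadruple with at least $p$ vertices, choose one of its vertices with largest coordinate $u_0$, and call it *leading*.

Put $k=m^{\beta/5}$ and draw $r=\lceil m/k\rceil$ arcs at random. Say that an arc $e$ conflicts with a cell $C\subseteq\mathcal{W}\times\mathbb{R}$ if $h_e(w)\le\psi$ for some $(w,\psi)\in C$. A given quadruple contains a drawn arc with probability at most $4r/m\le1/8$. So we can fix a sample that satisfies (F2) and is disjoint from at least half of the quadruples being counted. We count only these quadruples.

Their leading vertices lie strictly below the envelope of the sample. By (F4) they are covered by $O(r^{3+\delta})$ cells that conflict with no drawn arc. Each cell therefore conflicts with at most $K=O(k\log m)$ arcs, where we take $K\ge2$.

Consider a leading vertex in a cell $C$. Choose $l$ as in (4), and let $T$ be the triple of the other three arcs. The arcs of $T$ conflict with $C$, and $T$ is exposed. By Lemma 2, applied to the arcs conflicting with $C$, there are $O(K^{3-\eta})$ possibilities for $T$.

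The set

$$\{(w,\psi)\in C:\ h_e(w)=\psi\text{ for all }e\in T\}$$

has bounded complexity and dimension at most one. Split it into $O(1)$ points and open curve pieces, on each of which $u_0$ is constant or strictly monotone. The points account for $O(1)$ leading vertices per pair $(C,T)$. If our vertex lies on a curve piece, then $u_0$ is strictly monotone on that piece, by (4). Follow the piece in the direction of increasing $u_0$. At first $h_l(w)<\psi$, and there are two cases.

- The inequality $h_l(w)<\psi$ persists to the end of the piece. Then our vertex is the last point of level zero on the piece. This again accounts for $O(1)$ leading vertices per pair $(C,T)$.
- We reach another root of the same quadruple. It lies in $C$, so its level is at most $K$. It differs from all vertices of the quadruple, because its coordinate $u_0$ is larger.

To count the quadruples of the second case, we use the argument of Clarkson and Shor [CS]. Keep every arc independently with probability $1/K$. With probability at least $K^{-4}(1-1/K)^K\ge K^{-4}/4$, the quadruple is kept and all arcs below the additional root are deleted. The quadruple then has at least $p+1$ vertices. So the second case occurs at most $4K^4N_{p+1}(m)$ times.

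Altogether,

$$N_p(m)=O\bigl((m/k)^{3+\delta}K^{3-\eta}+K^4m^{3-\beta}\bigr)=O\bigl((m^{3+\delta-\eta\beta/5}+m^{3-\beta/5})\log^4m\bigr).$$

Choosing $\delta=\eta\beta/10$ completes the induction. □

From now on $\alpha<3$ is chosen so large that also $\alpha\ge\max\{2,3-\eta\}$. For arcs $p<q$, let $M_{pq}$ be the set of tracks in which no point $P_e$ lies strictly below the line through $P_p$ and $P_q$.

**Lemma 4.** *In a system of $r$ arcs in general position, each set $M_{pq}$ is a union of cells of bounded complexity, with $O(r^\alpha)$ cells in total.*

*Proof.* For a triple $T$, let $\Gamma_T$ be the set of tracks in which its three points are collinear. This set has bounded complexity and dimension at most one. Let $\Gamma_T^0$ be the subset where no point lies strictly below the common line. If $\Gamma_T^0\ne\emptyset$, then $T$ is exposed, either directly or because it is contained in a vertex.

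For exposed $T$, split $\Gamma_T$ into $O(1)$ points and open curve pieces on which $u_0$ is constant or strictly monotone. Split further at the tracks of the vertices containing $T$. In each resulting piece, $\Gamma_T^0$ is relatively closed. It is also relatively open, since a fourth point on the line would give a vertex. Hence $\Gamma_T^0$ is a union of pieces. By Lemma 2 and Theorem 1 there are $O(r^\alpha)$ pieces in total.

Now fix $p<q$. The union of the sets $\Gamma^0_{\{p,q,e\}}$ is contained in $M_{pq}$ and contains its boundary in $(0,1)^2$. Let $n_{pq}$ be the number of their pieces. Two of these sets meet only at tracks of vertices, so their curve pieces are pairwise disjoint. The planar vertical decomposition of the square by these pieces thus has $O(n_{pq}+1)$ connected cells of bounded complexity. Each cell is either contained in $M_{pq}$ or disjoint from it. Finally, $\sum_{p<q}(n_{pq}+1)=O(r^\alpha)$. □

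## 5. Searching the Crossings of Two Families of Segments

Let $\mathcal{R}$ and $\mathcal{B}$ be families of red and blue segments in the plane. Suppose that each pair $(e,e')\in\mathcal{R}\times\mathcal{B}$ that crosses in a single point $v$, interior to both segments, has a *value* $\mu(e,e')\ge0$.

We call the values *admissible* if the following holds for every $\lambda>0$ smaller than the largest value. Each red or blue segment $e$ carries a continuous concave function $F_e$ and an affine function $\ell_e$, such that for all crossing pairs

$$\mu(e,e')>\lambda\quad\Longleftrightarrow\quad \ell_{e'}(v)<F_e(v)\quad\Longleftrightarrow\quad \ell_e(v)<F_{e'}(v). \tag{5}$$

We also require that the values and these functions are given by fixed semialgebraic formulas in $\lambda$ and in boundedly many reals stored with each segment. For a given $\lambda$, a pair is *bad* if $\mu(e,e')\le\lambda$.

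The two families form a *grid* if the red segments are pairwise disjoint and join the bottom of the unit square to its top, the blue segments are pairwise disjoint and join its left side to its right side, and no segment contains a corner. In a grid the red segments form a system of arcs, and each blue segment $e'$ is a track carrying the line $z=\ell_{e'}$. By (5), a pair is bad exactly when the line fails to pass below the arc. The same holds with the colors exchanged.

**Lemma 5.** *There is a constant $c$ with the following property. Fix $r\ge2$ and put $N=\lceil cr^\alpha\rceil$. Given a grid with admissible values and a threshold $\lambda$ as in (5), one can in linear expected time either find a bad pair, or compute at most $N$ subgrids $(\mathcal{R}_\nu,\mathcal{B}_\nu)$ that together contain all bad pairs and satisfy*

$$|\mathcal{R}_\nu|\le c\,\frac{\log r}{r}\,|\mathcal{R}|,\qquad \sum_\nu|\mathcal{B}_\nu|\le2|\mathcal{B}|.$$

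*Proof.* Draw $r$ red arcs and test every blue line against them. If a bad pair is found, stop. Otherwise let $\rho>0$ be the smallest vertical gap that occurred. Lower the drawn arcs by less than $\rho$ as in Lemma 3, and write $\tilde P_e$ for the lowered points. Every blue line still passes below the lowered arcs. Compute the cells of Lemma 4 for the lowered system. Since $r$ is fixed, the perturbation and the cells are found in constant time.

To a cell $\Delta\subseteq M_{pq}$ attach the list of all $e\in\mathcal{R}$ such that, for some $u\in\Delta$, the original point $P_e(u)$ lies strictly below the line through $\tilde P_p(u)$ and $\tilde P_q(u)$. Add two more lists: the arcs to the left of all drawn arcs, and the arcs to the right of them. No list contains a drawn arc. By (F2), all lists have the stated size with probability at least $3/4$, and otherwise we draw again. These lists are the sets $\mathcal{R}_\nu$.

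Consider a blue line with track $u$ and slope $\sigma$. Raise it until it first meets a lowered point $\tilde P_j$. The arc $j$ is not bad for this line, so every bad arc lies to the left or to the right of $j$.

If $j$ is the leftmost drawn arc, all arcs to its left belong to the first additional list. Otherwise choose a drawn arc $p<j$ that maximizes the slope of $\tilde P_p\tilde P_j$. This slope is at most $\sigma$, and no lowered point lies strictly below the line $\tilde P_p\tilde P_j$. Thus $u$ belongs to a cell $\Delta\subseteq M_{pj}$. To the left of $\tilde P_j$, the blue line runs strictly below the line $\tilde P_p\tilde P_j$. Hence every bad arc to the left of $j$ is in the list of $\Delta$.

The right side is symmetric. We assign the blue segment to the two lists found in this way. □

**Theorem 2.** *Let $\mathcal{R}$ and $\mathcal{B}$ be families of at most $m$ segments or rays, each family having pairwise disjoint relative interiors, and let the values be admissible. Then a crossing pair of smallest value can be found in expected time $O(m^{3/2-\varepsilon})$, where $\varepsilon>0$ depends only on the formulas defining the values and the functions in (5).*

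*Proof.* *Deciding on a grid.* We first decide, for a given $\lambda$, whether a grid has a bad pair. Apply Lemma 5, and split the sets $\mathcal{B}_\nu$ into parts of size at most $\lceil m/N\rceil$. This gives at most $3N$ subgrids. Do the same in each of them with the colors exchanged. For large $m$ the expected time satisfies

$$D(m)\le 9N^2\,D\Bigl(\frac{2c\log r}{rN}\,m\Bigr)+O(m).$$

The exponent of this recurrence is

$$\kappa(r)=\frac{\log(9N^2)}{\log\bigl(rN/(2c\log r)\bigr)}\ \longrightarrow\ \frac{2\alpha}{\alpha+1}\in\Bigl[\frac43,\frac32\Bigr)\qquad(r\to\infty).$$

Fix $r$ such that $\kappa=\kappa(r)$ lies in $(1,3/2)$. Then $D(m)=O(m^\kappa)$.

*Optimizing on a grid.* We can also decide whether some value is strictly smaller than a given value $\lambda>0$, by running the procedure at a threshold infinitesimally below $\lambda$. To justify this, choose the perturbation in Lemma 5 by a fixed semialgebraic rule. Subgrids inherit the unperturbed data. Every branching is then a semialgebraic condition of constant size on the threshold and on boundedly many input numbers, and its truth value just below $\lambda$ can be found in constant time.

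Halving both families expresses the smallest value of a grid as the minimum over four grids of half the size. For problems with such a decomposition, Chan's theorem [C] converts an $O(m^\kappa)$ procedure for the strict decision problem into an optimization algorithm with expected time $O(m^\kappa)$. The finite thresholds it uses are values of pairs of the grid.

*Reducing to grids.* We use the hereditary segment tree of [CEGS2]. After an infinitesimal shear, no segment is vertical and no crossing has the abscissa of an endpoint. Build a segment tree on the abscissae of the endpoints. Every crossing lies in the open slab of a node at which one of its two segments is stored, and thus spans the slab, while the other is stored there too or has an endpoint inside the slab. Each segment occurs in these ways at $O(\log m)$ nodes.

At a node, the stored segments of one color are ordered vertically. Those crossed inside the slab by a given segment of the other color form an interval, which splits into $O(\log m)$ dyadic intervals. In $O(m\log^2m)$ time we thus cover all crossing pairs by pairs of families $(\mathcal{R}',\mathcal{B}')$ of total size $O(m\log^2m)$. In each such pair, one family spans a slab, and every segment of the other family crosses all its members inside the slab.

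Treat the lowest and the highest spanning segment directly, in linear time. If there are further spanning segments, narrow the slab slightly, to a bounded closed slab that still has all these crossings in its interior. Its two walls and the two extreme segments bound a convex quadrilateral. The remaining spanning segments join two opposite sides of this quadrilateral, and the segments of the other color join the other two sides.

Map the quadrilateral onto the unit square by a projective map $v\mapsto A(v)/L(v)$, where $A$ and $L$ are affine and $L>0$ on the quadrilateral. Divide all functions in (5) by $L(v)$. The resulting map $(v,z)\mapsto(A(v)/L(v),\,z/L(v))$ is projective and preserves vertical order. It therefore preserves concave functions, affine functions, and the equivalences (5). We obtain a grid with admissible values.

The total expected time is $O(m^{\kappa}\log^2m)$, which proves the theorem for every $\varepsilon<3/2-\kappa$. □

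## 6. Center Planes and Center Circles

We now come to the main result.

**Theorem 3.** *For every semialgebraic norm $\gamma$ on $\mathbb{R}^3$ there is an $\varepsilon>0$ such that a center plane of $m$ points of equal weight, and hence their width, can be computed exactly in expected time $O(m^{3/2-\varepsilon})$ on the real RAM.*

*Proof.* By homogeneity it suffices to minimize (1) on each of the six faces of the cube $[-1,1]^3$. On a face, $f_1$ and $f_2$ are upper envelopes of $m$ affine functions. Their regions of linearity form two convex subdivisions of size $O(m)$, which can be computed in $O(m\log m)$ time. Call the edges of the first subdivision red and those of the second blue.

On each cell of the overlay, the ratio in (1) is a nonnegative affine function divided by a positive convex function. As in [S], it is therefore quasiconcave and attains its minimum at a vertex of the cell. The vertices of the two subdivisions are evaluated by point location in $O(m\log m)$ time. Every other vertex of the overlay is the crossing $v$ of a red edge $e$ and a blue edge $e'$, and has the value

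$$\mu(e,e')=\frac{f_1(v)+f_2(v)}{\gamma^0(v)}.$$

For $\lambda>0$ put

$$F_e=f_1-\lambda\gamma^0,\quad \ell_e=-f_1\quad\text{on }e,\qquad\qquad F_{e'}=f_2-\lambda\gamma^0,\quad \ell_{e'}=-f_2\quad\text{on }e'.$$

The function $f_1$ is affine on $e$, the function $f_2$ is affine on $e'$, and $\gamma^0$ is convex and semialgebraic. Hence $F_e$ and $F_{e'}$ are concave and (5) holds. The values are admissible, and Theorem 2 applies. □

The *penetration depth* of two intersecting convex polytopes $K_1,K_2\subseteq\mathbb{R}^3$ with nonempty interiors is the smallest $\gamma$-length of a translation of $K_2$ that makes their interiors disjoint. By the separation theorem it equals (1), with $f_1(s)=\max_{x\in K_1}\langle s,x\rangle$ and $f_2(s)=\max_{x\in K_2}\langle -s,x\rangle$. Here too $f_1+f_2\ge0$, and the proof above applies without change.

**Corollary 1.** *For a fixed semialgebraic norm, the penetration depth of two convex polytopes in $\mathbb{R}^3$ with $m$ vertices in total can be computed in expected time $O(m^{3/2-\varepsilon})$, for some $\varepsilon>0$.*

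Finally, let $\mathcal{Q}$ lie in the Euclidean plane. A *center circle* minimizes the largest distance to the points of $\mathcal{Q}$, where lines are admitted as circles of infinite radius. It is the middle circle of a thinnest annulus or strip containing $\mathcal{Q}$.

**Theorem 4.** *There is an $\varepsilon>0$ such that a center circle of $m$ points of equal weight in the Euclidean plane can be computed in expected time $O(m^{3/2-\varepsilon})$ on the real RAM.*

*Proof.* We may assume that the points are not collinear. Let $r(v)$ and $R(v)$ be the distances from $v$ to the nearest and the farthest point of $\mathcal{Q}$. The thinnest annulus with center $v$ has width $R(v)-r(v)$. Color the edges of the nearest-point Voronoi diagram red and those of the farthest-point diagram blue.

On a closed cell of the first diagram, $r^2-|v|^2$ is affine and $r$ is convex. The same holds for $R$ on a closed cell of the second diagram. For $\lambda\ge0$,

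$$R-r>\lambda\quad\Longleftrightarrow\quad |v|^2-R^2\ <\ (|v|^2-r^2)-2\lambda r-\lambda^2. \tag{6}$$

On a cell of the overlay, the left side of the last inequality is affine and its right side is concave. Hence $R-r$ is quasiconcave there. Its infimum on the cell is attained at a vertex or is approached along an unbounded edge. In the second case it is the width of a strip containing $\mathcal{Q}$. A thinnest strip [HT] and the vertices of the two diagrams can be handled in $O(m\log m)$ time. So only the crossings remain.

Let $R_0$ be the radius of the smallest disc containing $\mathcal{Q}$, and add its center to the candidates. Its annulus has width at most $R_0$, so we may give a crossing the value $\min\{R-r,R_0\}$. For $0<\lambda<R_0$ we have $R>\lambda$ everywhere, and therefore

$$R-r>\lambda\quad\Longleftrightarrow\quad r^2-|v|^2\ <\ (R^2-|v|^2)-2\lambda R+\lambda^2. \tag{7}$$

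Now (6) and (7) are the two equivalences required in (5), and Theorem 2 applies. □

## 7. Conclusion

Theorems 3 and 4 and Corollary 1 show that $3/2$ is not the right exponent for three-dimensional width, for planar roundness, or for penetration depth. The convexity of the dual norm is used twice. It reduces (CP) to finitely many candidates, as in [S]. Through Lemma 1, it also limits the complexity of the envelopes in which these candidates are searched.

Two limitations should be noted.

- The saving $\varepsilon$ is far too small to matter in practice, because of the Ramsey argument in Lemma 2. We do not determine the true exponent.
- The points must have equal weights. With arbitrary weights, the objective no longer has the form (1).

The algorithm of Section 5 converts any better exponent $\alpha\ge2$ in Lemma 2 and Theorem 1 into the running time $O(m^{2\alpha/(\alpha+1)+\delta})$. In particular, nearly quadratic bounds in these two statements would give $O(m^{4/3+\delta})$ for all three problems. Whether such bounds hold remains open.
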